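# A LINE TENSION IN ELASTIC CONTACT WITH A VANISHING RIGID-PLASTIC LAYER

Claude

*Autonomous unpublished manuscript*

We study a linearly elastic body, in dimension two or three, in frictionless contact with a rigid base coated with a rigid-plastic layer of thickness $g$ and yield limit $F$. We ask how fast the solution approaches the Signorini solution as $g\to0$. The material may be anisotropic and inhomogeneous. We assume that the data are smooth near the contact surface, and that the Signorini solution is detached near the edge of this surface, if it has one. For almost every constant $F>0$, the squared energy distance between the two solutions is $(\mathcal L/2\pi+o(1))\,g^2\log(1/g)$. Here $\mathcal L$ is an anisotropic perimeter of the set where the Signorini pressure $p$ exceeds $F$. Its finiteness follows from a regularity result, $p^2\in W^{1,1}$. When $p$ is continuous, which is always the case in dimension two, we also find the asymptotic profile of the crushed layer for almost every $F$. It is the semicircle distribution function, on the scale $\sqrt g$.

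*AMS 2020 Subject Classification:* 74M15, 49J40, 49K40, 35B25, 35R35.

*Key words:* rigid-plastic layer, Signorini problem, convergence rate, line tension, contact pressure, set of finite perimeter.

## 1. INTRODUCTION

A rough or coated support is often idealized as a rigid base which carries a rigid-plastic layer. The layer does not move under pressures smaller than its yield limit $F$. It is crushed at the pressure $F$, and it transmits larger pressures only after it has lost its whole thickness $g$. Sofonea [15] treated the equilibrium of an elastic body on such a support as a convex minimization problem, and proved that the solution depends continuously on the loads, on $F$ and on $g>0$. Related models are studied in [16].

The argument in [15] uses the fact that the constraint sets for different thicknesses are dilates of one another. This fails at $g=0$, where the model becomes the Signorini problem. Convergence at this value is not hard to prove. Our question is the exact size of the error made by neglecting the layer.

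After elimination of the interior displacements, the model becomes the following problem for the normal displacement on the contact surface $S$.

**Problem $\mathcal P_g$** ($g\ge0$). *Find $w_g$ which minimizes*

$$I(\phi)=\frac12\,b(\phi,\phi)+\int_SF\phi^+-\langle f,\phi\rangle\tag{1.1}$$

*on the set $\{\phi\in W:\ \phi\le g\ \text{a.e. on } S\}$.*

Here $W$ is a trace space, $b$ is the elastic energy form and $f$ represents the loads. Problem $\mathcal P_0$ is the Signorini problem, and we denote its contact pressure by $p$. Suppose that the data are smooth, that $p$ is carried by a compact subset of $S$, and that $F=tF_*$ with $F_*$ smooth and bounded between positive constants. We prove that, for almost every $t>0$,

$$b(w_g-w_0,w_g-w_0)=\Big(\frac{\mathcal L}{2\pi}+o(1)\Big)g^2\log\frac1g,\tag{1.2}$$

$$I(w_g)=I(w_0)-g\int_S(p-F)^++\Big(\frac{\mathcal L}{4\pi}+o(1)\Big)g^2\log\frac1g\tag{1.3}$$

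as $g\to0$. The number $\mathcal L$ is the perimeter of $\{p>F\}$, weighted by the indentation stiffness of the material.

Dilation shows that $g\mapsto w_g$ is locally Lipschitz on $(0,\infty)$. Perturbations of the load in obstacle problems even admit directional derivatives [11]. By (1.2), both properties fail for the thickness at $g=0$ when $\mathcal L>0$. The reason is that a thin layer is crushed almost completely where $p>F$ and hardly at all where $p<F$. The resulting step acts as a dislocation.

Logarithmic line energies are known for nonconvex models of phase transitions and dislocations, see Alberti, Bouchitté and Seppecher [1] and Garroni and Müller [6]. The logarithmic growth of the $H^{1/2}$ energy of a mollified $BV$ function was studied by Hernández [8] and Poliakovsky [12]. Lemma 3.4 ii) is an anisotropic form of their computation. Our problem is convex, and the line is selected by an unknown pressure whose regularity has to be proved.

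The $H^2$ regularity of the Signorini solution is classical [10]. Hölder continuity of the stress was proved in the plane [10] and for the Lamé system [14, 3, 13]. Neither property bounds the perimeter of the level sets of $p$. We obtain such a bound by proving that $p^2\in W^{1,1}_{\rm loc}$ for arbitrary anisotropy, with no use of a maximum principle. To our knowledge, this result, the expansions (1.2)–(1.3) and the profile theorem of Section 4 are new.

Section 2 deals with the regularity of the pressure. In Section 3 we prove (1.2) and (1.3). In Section 4 we assume that $p$ is continuous and describe the edge of the crushed zone. Section 5 presents the contact model, and Section 6 contains our main result for it, Theorem 6.1.

We write $\|\cdot\|_r$ for the $L^r$ norm, $s^\pm=\max\{\pm s,0\}$ and $\Delta_z\phi=\phi(\cdot+z)-\phi$. The letters $c,C$ denote positive constants independent of the small parameters, and $\rho_\sigma$ is a standard mollifier. A set $A$ of finite perimeter has reduced boundary $\partial^*A$, with unit normal $n$. We shall need the following standard facts, see [2, Chapter 3].

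**THEOREM 1.1.** *Let $O\subset\mathbb R^k$ be open.*

i) *If $\phi\in W^{1,1}(O)$ and $Z\subset O$ is a Borel set, then $\int_Z|\nabla\phi|=\int_{\mathbb R}|D1_{\{\phi>s\}}|(Z)\,ds$.*

ii) *If $A$ has finite perimeter in $O$ and $|\hat z|=1$, then the measures $r^{-1}|\Delta_{r\hat z}1_A|\,dx$ converge locally weakly, as $r\downarrow0$, to the restriction of $|n\cdot\hat z|\,\mathcal H^{k-1}$ to $\partial^*A$.*

Part i) is the coarea formula, which also holds on Riemannian manifolds. Part ii) follows from De Giorgi's structure theorem and the lower semicontinuity of the variation, because $r^{-1}\Delta_{r\hat z}1_A$ is an average of translates of $\hat z\cdot D1_A$.

## 2. THE STUDY OF PROBLEM $\mathcal P_0$

Let $S$ be a smooth Riemannian manifold without boundary, of dimension $k\in\{1,2\}$ and of finite measure. It need not be compact. We make the following assumptions.

$(W)$ $W$ is a real Hilbert space with inner product $b$ and norm $\|\cdot\|$. It is continuously embedded in $L^2(S)$ and in $H^{1/2}_{\rm loc}(S)$, and it contains all compactly supported $H^{1/2}$ functions.

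$(B)$ For $\phi\in W$, let $B\phi$ be the distribution $\psi\mapsto b(\phi,\psi)$. Then $B\phi$ is smooth on every open set where $\phi$ vanishes. On compactly supported functions, $B$ is a classical pseudodifferential operator of order one, whose principal symbol $m(x,\xi)$ is positive and even in $\xi\ne0$.

$(f)$ $f\in W'$, and the distribution defined by $f$ is a smooth function on $S$.

By the closed graph theorem, $\|\cdot\|$ is equivalent to the $H^{1/2}$ norm on functions supported in a fixed compact set. In the same way, $(B)$ implies that for $\theta\in C_c^\infty(S)$ the commutator

$$[B,\theta]:W\to H^{1/2}_{\rm loc}(S)\quad\text{is continuous.}\tag{2.1}$$

For $0\le F\in L^2(S)$, Problem $\mathcal P_g$ has a unique solution, since $I$ is continuous and strongly convex. The solution $w=w_0$ does not depend on $F$. We define the pressure $p\in W'$ by $\langle p,\phi\rangle=\langle f,\phi\rangle-b(w,\phi)$. Then

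$$\langle p,\phi-w\rangle\le0\qquad\text{for all }\phi\in W,\ \phi\le0.\tag{2.2}$$

In particular $p\ge0$. The choices $\phi=w\pm\theta^2w$ give $\langle p,\theta^2w\rangle=0$ for every $\theta\in C_c^\infty(S)$ with $0\le\theta\le1$.

In Sections 2 and 3 we use charts in which the measure of $S$ is the Lebesgue measure. They are obtained by replacing one coordinate with a primitive of the Jacobian.

**THEOREM 2.1.** *Under assumptions $(W)$, $(B)$ and $(f)$ we have:*

i) *$w\in H^{3/2}_{\rm loc}(S)$, $p\in H^{1/2}_{\rm loc}(S)$ and $pw=0$ a.e.*

ii) *$p^2\in W^{1,1}_{\rm loc}(S)$. In particular, $p$ is continuous if $k=1$.*

*Proof.* i) This is the usual argument of difference quotients. Take cut-off functions $\theta,\tilde\theta$ supported in a chart, with values in $[0,1]$ and with $\tilde\theta=1$ near $\operatorname{supp}\theta$. Put

$$\tilde w=\theta w,\qquad\tilde p=\theta p,\qquad P=\tilde\theta B\tilde\theta,$$

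and regard them as objects on $\mathbb R^k$. Then

$$P\tilde w+\tilde p=\tilde f:=\theta f+\tilde\theta[B,\theta]w.\tag{2.3}$$

By (2.1) and $(B)$, the function $\tilde f$ belongs to $H^{1/2}$ and is smooth in the interior of $\{\theta=1\}$. Since $\langle\tilde p,\tilde w\rangle=0$,

$$\langle\Delta_z\tilde p,\Delta_z\tilde w\rangle=-\langle\tilde p,\tilde w(\cdot+z)+\tilde w(\cdot-z)\rangle\ge0.$$

The operator $[P,\Delta_z]:H^{1/2}\to H^{-1/2}$ has norm $O(|z|)$, because the symbol of $P$ is smooth in $x$. Hence, for small $z$,

$$c\|\Delta_z\tilde w\|^2_{H^{1/2}}\le\langle P\Delta_z\tilde w,\Delta_z\tilde w\rangle\le\langle[P,\Delta_z]\tilde w+\Delta_z\tilde f,\Delta_z\tilde w\rangle\le C|z|\,\|\Delta_z\tilde w\|_{H^{1/2}}.$$

Thus $\tilde w\in H^{3/2}$, and (2.3) gives $\tilde p\in H^{1/2}$. The nonpositive function $\tilde p\tilde w$ has integral zero, so it vanishes a.e.

ii) Define

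$$\Pi(x)=\int_{\mathbb R^k}\frac{|\tilde w(y)|}{|x-y|^{k+2}}\,dy\in[0,\infty].$$

For almost every $(x,z)$ such that $\tilde p(x)\tilde w(x+z)\ne0$, we have $\tilde w(x)=0$ and $\tilde p(x+z)=0$. As $\tilde w\le0$, it follows that

$$\tilde p(x)\,|\tilde w(x+z)|\le|\Delta_z\tilde p(x)|\;|\tilde w(x+z)+\tilde w(x-z)-2\tilde w(x)|\quad\text{a.e.}$$

We multiply by $|z|^{-k-2}=|z|^{-(k+1)/2}|z|^{-(k+3)/2}$, integrate, and apply the Cauchy–Schwarz inequality. With the convention $0\cdot\infty=0$, this gives

$$\int\tilde p\,\Pi\le C\|\tilde p\|_{H^{1/2}}\|\tilde w\|_{H^{3/2}}<\infty.\tag{2.4}$$

In particular, $\Pi$ is finite a.e. on $\{\tilde p>0\}$.

Off the diagonal, the kernel $K$ of $P$ satisfies $|K|\le C|x-y|^{-k-1}$ and $|\nabla_xK|\le C|x-y|^{-k-2}$, see [17, Chapter VI]. Treating separately the cases $|x-y|\ge2|x-x'|$ and $|x-y|<2|x-x'|$, we find

$$|K(x,y)-K(x',y)|\le C|x-x'|\big(|x-y|^{-k-2}+|x'-y|^{-k-2}\big).\tag{2.5}$$

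The operators $\rho_\sigma*P$ form a bounded family of order one. Their kernels are therefore bounded by $C|x-y|^{-k-1}$ uniformly in $\sigma$, and they tend to $K$ off the diagonal. By dominated convergence,

$$P\tilde w(x)=\int K(x,y)\tilde w(y)\,dy$$

at every Lebesgue point of $P\tilde w$ where $\Pi$ is finite.

Let $O$ be a ball whose closure lies in the interior of $\{\theta=1\}$, and discard a null set. If $x,x'\in O$ and $p(x),p(x')>0$, then (2.3) and (2.5) give

$$|p(x)-p(x')|\le C|x-x'|\,\big(1+\Pi(x)+\Pi(x')\big).\tag{2.6}$$

This is a pointwise inequality of the type used by Hajłasz [7], but only on $\{p>0\}$. To cross the boundary of this set, put $Y=p(1+\Pi)$, which belongs to $L^1(O)$ by (2.4). We claim that

$$|p(x)^2-p(x')^2|\le C|x-x'|\big(Y(x)+Y(x')\big)+3|p(x)-p(x')|^2.\tag{2.7}$$

If both values are positive and their ratio lies in $[1/2,2]$, this follows from (2.6). Otherwise $p(x)+p(x')\le3|p(x)-p(x')|$, and the last term suffices.

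Since $\tilde p\in H^{1/2}$, Plancherel's theorem and dominated convergence give $\|\Delta_z\tilde p\|_2^2=o(|z|)$. Passing to the limit in the difference quotients of $p^2$, we deduce from (2.7) that

$$\Big|\int p^2\,\partial_i\psi\Big|\le C\int Y|\psi|\qquad\text{for all }\psi\in C_c^\infty(O).$$

Hence $\nabla(p^2)\in L^1(O)$. $\square$

## 3. THE STUDY OF PROBLEM $\mathcal P_g$ AS $g\to0$

We add two assumptions.

$(C)$ There is $\theta_0\in C_c^\infty(S)$ such that $\langle p,\phi\rangle=\langle p,\theta_0\phi\rangle$ for all $\phi\in W$.

$(F)$ $F=tF_*$, where $t>0$ and $F_*\in C^\infty(S)$ is bounded between two positive constants.

By $(C)$, the function $p$ has compact support and $\langle p,\phi\rangle=\int p\phi$ on $W$. We use the notation

$$h=p-F,\qquad A=\{h>0\},\qquad\chi=1_A,\qquad v_g=\frac{w_g-w}{g},\qquad\lambda=\log\frac1g.$$

We call $\phi\in W$ *admissible* if $\psi:=\phi+w/g\le1$. In this case we set

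$$D_g(\phi)=\int_S\big(p\,\psi^-+|h|\,|\psi^+-\chi|\big),\qquad R_g(\phi)=\frac12\|\phi\|^2+\frac1gD_g(\phi).$$

Observe that $\psi=\phi$ a.e. on $\{p>0\}$.

**LEMMA 3.1.** *Let $(W)$, $(B)$, $(f)$, $(C)$ hold, and let $0\le F\in L^2(S)$. For every admissible $\phi$,*

$$I(w+g\phi)=I(w)-g\int_Sh^++g^2R_g(\phi).\tag{3.1}$$

*Thus $v_g$ minimizes $R_g$. Every $\phi\in W$ with $0\le\phi\le1$ is admissible and satisfies $D_g(\phi)\le\int|h|\,|\phi-\chi|$.*

*Proof.* Since $pw=0$,

$$I(w+g\phi)-I(w)=\frac{g^2}2\|\phi\|^2+g\int(F\psi^+-p\psi).$$

Moreover, $0\le\psi^+\le1$ gives

$$F\psi^+-p\psi+h^+=p\psi^-+h(\chi-\psi^+)=p\psi^-+|h|\,|\psi^+-\chi|.$$

This proves (3.1). For the last assertion, note that $\psi=\phi\ge0$ on $\{p>0\}$, while $\chi=0$ and $\psi^+\le\phi$ on $\{p=0\}$. $\square$

Two simple cases follow at once. If $p\le F$, then $R_g(0)=0$ and $w_g=w$. If $F=0$, a cut-off function equal to one on $\operatorname{supp}p$ has $D_g=0$, so that $\|w_g-w\|\le Cg$.

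Now assume $(F)$ and put $q=p/F_*$, so that $A=\{q>t\}$. By Theorem 2.1, $q\in H^{1/2}$ and $\max\{q,s\}\in W^{1,1}$ for every $s>0$. Hence $\nabla q$ is defined a.e. on $\{q>0\}$. We fix a Borel representative, extended by zero.

**Definition 3.2.** A level $t>0$ is *regular* if the following conditions hold.

$(R_1)$ The set $\{q>t\}$ has finite perimeter.

$(R_2)$ $\operatorname{meas}\{|q-t|<\delta\}=O(\delta)$ as $\delta\to0$.

$(R_3)$ $\displaystyle\lim_{M\to\infty}\limsup_{\delta\to0}\eta(M,\delta)=0$, where $\displaystyle\eta(M,\delta)=\frac1\delta\int_{\{|q-t|<\delta,\ |\nabla q|>M\}}|\nabla q|$.

Conditions like $(R_2)$ are customary in the regularization of bang-bang controls [18]. At a regular level we define

$$\mathcal L=\int_{\partial^*A}m(x,n(x))\,d\mathcal H^{k-1}<\infty.\tag{3.2}$$

For $k=1$ this is a finite sum.

**THEOREM 3.3.** *Under assumptions $(W)$, $(B)$, $(f)$, $(C)$ and $(F)$ we have:*

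i) *Almost every $t>0$ is regular.*

ii) *If $t$ is regular, then (1.2) and (1.3) hold with $\mathcal L$ given by (3.2).*

iii) *If $t$ is regular, $S$ is connected and $\operatorname{ess\,inf}q<t<\operatorname{ess\,sup}q$, then $\mathcal L>0$. Consequently $\|w_g-w\|/g\to\infty$.*

The proof uses a representation of $b$ by differences. Choose finitely many cut-off functions $\theta_j$, $j\geq1$, each supported in a chart and with values in $[0,1]$, such that $\sum\theta_j^2=1$ on a compact neighbourhood $S_1$ of $\operatorname{supp}p$. Write $\phi^j$ for $\theta_j\phi$, regarded as a function on $\mathbb R^k$. Let $P_j=\tilde\theta_jB\tilde\theta_j$ be as in Section 2, with principal symbol $m_j=\tilde\theta_j^2m$.

There is a kernel $\kappa_j(x,z)$, smooth for $z\neq0$, even and homogeneous of degree $-k-1$ in $z$, such that

$$m_j(x,\xi)=\int_{\mathbb R^k}(1-\cos\xi\cdot z)\,\kappa_j(x,z)\,dz=\frac\pi2\int_{|\hat z|=1}|\xi\cdot\hat z|\,\kappa_j(x,\hat z)\,d\hat z.\tag{3.3}$$

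For $k=1$, take $\kappa_j=m_j(x,1)/(\pi z^2)$. For $k=2$, take

$$\kappa_j(x,ie^{i\beta})=\frac1{2\pi}(\partial_\beta^2+1)\,m_j(x,e^{i\beta}).$$

Then (3.3) holds because $(\partial_\beta^2+1)|\cos\beta|=2\delta_{\pi/2}+2\delta_{-\pi/2}$ and $\partial_\beta^2+1$ is injective on $\pi$-periodic functions. We do not assume that $\kappa_j$ has a sign. Put

$$Q(\phi,\psi)=\frac12\sum_j\iint\kappa_j\,\Delta_z\phi^j\,\Delta_z\psi^j\,dx\,dz,\qquad N(\phi)^2=\sum_j\int\frac{\|\Delta_z\phi^j\|_2^2}{|z|^{k+1}}\,dz.$$

Given $\delta>0$, the subscripts $<$ and $>$ restrict the integrations to $|z|<\delta$ and $|z|>\delta$. On each range we have $|Q(\phi,\psi)|\le CN(\phi)N(\psi)$. Also $N(\phi)\le C\|\phi\|$ and $N_>(\phi)^2\le C\|\phi\|_2^2/\delta$.

**LEMMA 3.4.** i) *If $\phi,\psi\in W$ and $\operatorname{supp}\phi\subset S_1$, then $|b(\phi,\psi)-Q(\phi,\psi)|\le C\|\phi\|_2\|\psi\|$.*

ii) *If $A$ has finite perimeter, then, as $\delta\to0$,*

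$$N_>(\chi)^2\le C\log\frac1\delta,\qquad Q_>(\chi,\chi)=\Big(\frac{\mathcal L}\pi+o(1)\Big)\log\frac1\delta.$$

*Proof.* i) We write $\phi=\sum\theta_j^2\phi$ and use (2.1) and the $L^2$ boundedness of $P_j-m_j(x,D)$. This gives

$$b(\phi,\psi)=\sum_j\langle m_j(x,D)\psi^j,\phi^j\rangle+O(\|\phi\|_2\|\psi\|).$$

For smooth functions, (3.3) shows that $m_j(x,D)\psi^j=-\,\mathrm{p.v.}\int\kappa_j\Delta_z\psi^j\,dz$. By the change of variables $(x,z)\mapsto(x+z,-z)$, the $j$-th term of $Q(\phi,\psi)$ equals

$$\langle m_j(x,D)\psi^j,\phi^j\rangle-\frac12\iint\phi^j(x)\big[\kappa_j(x+z,z)-\kappa_j(x,z)\big]\Delta_z\psi^j(x)\,dx\,dz.$$

The bracket is bounded by $C\min\{1,|z|\}|z|^{-k-1}$, and $\|\Delta_z\psi^j\|_2\le C\min\{1,|z|^{1/2}\}\|\psi^j\|_{H^{1/2}}$. The last integral is thus $O(\|\phi^j\|_2\|\psi^j\|_{H^{1/2}})$. We conclude by density.

ii) Since $\chi^j\in BV$ and $0\le\chi^j\le1$, we have $\|\Delta_z\chi^j\|_2^2\le C\min\{1,|z|\}$. This gives the first estimate. In polar coordinates,

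$$Q_>(\chi,\chi)=\int_\delta^\infty T(r)\frac{dr}r,\qquad T(r)=\frac1{2r}\sum_j\int_{|\hat z|=1}\int\kappa_j(x,\hat z)\,|\Delta_{r\hat z}\chi^j|^2\,dx\,d\hat z,$$

and $|T(r)|\le C\min\{1,1/r\}$. Now $\Delta_z\chi^j=\theta_j\Delta_z\chi+O(|z|)$ and $|\Delta_z\chi|^2=|\Delta_z\chi|$. Theorem 1.1 ii), dominated convergence in $\hat z$ and (3.3) yield

$$\lim_{r\to0}T(r)=\frac1\pi\sum_j\int_{\partial^*A}\theta_j^2\,m(x,n)\,d\mathcal H^{k-1}=\frac{\mathcal L}\pi.$$

Here the measure $m(x,n)\,d\mathcal H^{k-1}=m(x,D\chi)$ is the same in a measure-preserving chart as on $S$, because $m$ is homogeneous of degree one on covectors. $\square$

*Proof of Theorem 3.3.* i) Condition $(R_1)$ holds a.e. by the coarea formula. Condition $(R_2)$ holds wherever the distribution function of $q$ is differentiable.

For $M\in\mathbb N$, let $\eta_M(s)=|D1_{\{q>s\}}|(\{|\nabla q|>M\})$. Theorem 1.1 i), applied to truncations of $q$, gives

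$$\eta(M,\delta)=\frac1\delta\int_{t-\delta}^{t+\delta}\eta_M(s)\,ds\qquad(\delta<t).$$

It also shows that $\eta_M$ decreases to zero in $L^1_{\rm loc}(0,\infty)$, hence a.e. Thus $(R_3)$ holds at every common Lebesgue point $t$ of the functions $\eta_M$ at which $\eta_M(t)\to0$.

ii) We choose

$$\delta=g^{1/2}\lambda^{1/4},\qquad\sigma=g^2,\qquad\alpha=\frac{\mathcal L}{2\pi}.$$

By Lemma 3.4 ii),

$$Q_>(\chi,\chi)=\alpha\lambda+o(\lambda),\qquad N_>(\chi)^2\le C\lambda.\tag{3.4}$$

*Step 1: a competitor.* Let $\chi_\delta=\min\{1,(q-t)^+/\delta\}$. Conditions $(R_2)$ and $(R_3)$ give

$$\|\chi_\delta-\chi\|_1\le C\delta,\qquad\int|h|\,|\chi_\delta-\chi|\le C\delta^2,\qquad\|\nabla\chi_\delta\|_1\le C.$$

Define $\zeta=\sum_j\theta_j^2(\rho_\sigma*\chi_\delta)$, where the $j$-th convolution is taken in the $j$-th chart. For small $g$, this function is supported in $S_1$, and

$$0\le\zeta\le1,\qquad\|\zeta-\chi_\delta\|_2^2\le\|\zeta-\chi_\delta\|_1\le C\sigma,\qquad\|\nabla\zeta\|_2^2\le\|\nabla\zeta\|_1\|\nabla\zeta\|_\infty\le\frac C\sigma.$$

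With Lemma 3.1, we obtain

$$D_g(\zeta)\le C\delta^2+C\|h\|_2\,\sigma^{1/2}\le Cg\sqrt\lambda,\qquad N_>(\zeta-\chi)\le C.\tag{3.5}$$

We claim that

$$N_<(\zeta)^2=o(\lambda).\tag{3.6}$$

For $|z|<\sigma$ we have $\|\Delta_z\zeta^j\|_2^2\le C|z|^2/\sigma$, so this range contributes $O(1)$.

For the remaining range, fix $M\ge1$ and write $\nabla\chi_\delta^j=V_1+V_2$ with $V_2=\theta_j1_{\{|\nabla q|>M\}}\nabla\chi_\delta$. Then $\|V_1\|_2^2\le CM^2/\delta$ and $\|V_2\|_1\le C\eta(M,\delta)$, where $C$ does not depend on $M$. Setting $a_i(x)=|z|\int_0^1|V_i(x+sz)|\,ds$, we have

$$|\Delta_z\chi_\delta^j|^2\le\min\{1,a_1+a_2\}^2\le2a_1^2+2a_2.$$

Therefore

$$\|\Delta_z\zeta^j\|_2^2\le C\Big(\frac{M^2|z|^2}\delta+\eta(M,\delta)|z|+\sigma\Big).$$

Integration over $\sigma<|z|<\delta$ gives $N_<(\zeta)^2\le CM^2+C\eta(M,\delta)\lambda$. We divide by $\lambda$, let $g\to0$, and then let $M\to\infty$. Condition $(R_3)$ gives (3.6).

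From (3.4)–(3.6) we get $Q(\zeta,\zeta)=\alpha\lambda+o(\lambda)$. Lemma 3.4 i) gives $\|\zeta\|^2=Q(\zeta,\zeta)+O(\|\zeta\|)$. Hence

$$\|\zeta\|^2=\alpha\lambda+o(\lambda),\qquad\|v_g\|^2\le2R_g(v_g)\le2R_g(\zeta)=\alpha\lambda+o(\lambda).\tag{3.7}$$

*Step 2: the minimizer is close to $\chi$ where the pressure is large.* Let $G=\{q>t/2\}$ and $e=v_g-\chi$. On $G$ we have $p\ge c$, $w=0$ and $|e|=v_g^-+|v_g^+-\chi|$, with $|v_g^+-\chi|\le1$. Also $|h|\ge c\delta$ wherever $|q-t|\ge\delta$. Since $D_g(v_g)\le Cg\lambda$ by (3.7), condition $(R_2)$ implies

$$\int_G|e|\le C\delta+\frac C\delta D_g(v_g)\le C\delta\sqrt\lambda.\tag{3.8}$$

*Step 3: the lower bound.* We first show that

$$|Q_>(\chi,e)|\le C\sqrt\lambda.\tag{3.9}$$

The pairs $(x,x+z)$ with both points in $G$ contribute at most $C\delta^{-1}\int_G|e|\le C\sqrt\lambda$.

For the other pairs we use $\gamma=\min\{1,(2q/t-1)^+\}$. This function belongs to $W$, does not depend on $g$, vanishes outside $G$, and satisfies $0\le\chi\le\gamma$. Both $\chi^j$ and $\gamma^j$ vanish at one point of the pair, so $|\Delta_z\chi^j|\le|\Delta_z\gamma^j|$. By (3.4) and (3.7), these pairs contribute at most $CN(\gamma)N_>(e)\le C\sqrt\lambda$. This proves (3.9).

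By Lemma 3.4 i),

$$b(\zeta,v_g)=Q_>(\chi,\chi)+Q_>(\chi,e)+Q_>(\zeta-\chi,v_g)+Q_<(\zeta,v_g)+O(\sqrt\lambda).$$

Estimates (3.4)–(3.7) and (3.9) show that the right-hand side is $\alpha\lambda+o(\lambda)$. Therefore

$$\|v_g\|^2\ge2b(\zeta,v_g)-\|\zeta\|^2=\alpha\lambda+o(\lambda).$$

Together with (3.7), this shows that both $\|v_g\|^2$ and $2R_g(v_g)$ equal $\alpha\lambda+o(\lambda)$. In view of (3.1), these are (1.2) and (1.3).

iii) If $\mathcal L=0$, then $D\chi=0$ and $\chi$ is a.e. constant on $S$. This is excluded by the condition on $t$. $\square$

## 4. THE TRANSITION PROFILE

We keep the assumptions of Theorem 3.3 and suppose, in addition, that $p$ is continuous. Then $w=0$ on the open set $\{p>0\}$, and $p=f-Bw$ is smooth there by $(B)$. The sets $\{h\ge0\}$ and $\Sigma=\{h=0\}$ are compact subsets of $\{p>0\}$. Sard's theorem, applied to $q$, shows that for almost every $t>0$

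$$\nabla h\ne0\quad\text{on }\Sigma.\tag{4.1}$$

In this case $\mathcal L=\int_\Sigma m(x,n)\,d\mathcal H^{k-1}$. Choose $\omega\in C^\infty(S)$, bounded between positive constants, such that

$$\omega^2=\frac2\pi\,m(x,\nabla h)\quad\text{on }\Sigma,$$

and define

$$\Phi_g=\Theta\Big(\frac h{\omega\sqrt g}\Big),\qquad\Theta(s)=\frac2\pi\int_{-\infty}^s\sqrt{(1-r^2)^+}\,dr.\tag{4.2}$$

This choice is suggested by the classical equilibrium of dislocations in a linear stress field [5], whose continuum density is a semicircle.

**THEOREM 4.1.** *Let $(W)$, $(B)$, $(f)$, $(C)$, $(F)$ hold, let $p$ be continuous, and assume (4.1). Then, as $g\to0$:*

i) *$\|w_g-w-g\Phi_g\|=O(g)$.*

ii) *For every $\beta\in C_c^\infty(\{p>0\})$,*

$$\|\beta\,(w_g/g-\Phi_g)\|_{H^{1/2}}\to0,\qquad\|\beta\,(w_g/g-\Phi_g)\|_1=o(\sqrt g).$$

iii) *$\displaystyle I(w_g)=I(w)-g\int_Sh^++\frac{\mathcal L}{4\pi}\,g^2\log\frac1g+O(g^2)$.*

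For the proof we write

$$\varepsilon=\sqrt g,\qquad\tau=h/\omega,\qquad\Phi=\Phi_g,\qquad h_g=\operatorname{sgn}(h)\sqrt{(h^2-g\omega^2)^+}.$$

Fix an open set $U$ with $\{h\ge0\}\cup\operatorname{supp}\beta\subset U\Subset\{p>0\}$. For small $g$, the function $\Phi$ is supported in $U$ and equals $\chi$ outside the band $\{|\tau|<\varepsilon\}$. The band $\{|\tau|<2\varepsilon\}$ shrinks to $\Sigma$ and has measure $O(\varepsilon)$.

**LEMMA 4.2.** *The functions $r_g=B\Phi-(h-h_g)/g$ are bounded in $L^2(U)$ as $g\to0$.*

*Proof.* The definition of $h_g$ gives

$$|h|\,|h-h_g|\le g\omega^2.\tag{4.3}$$

Near a point outside $\Sigma$, the function $\Phi$ is a fixed constant for small $g$. There $B\Phi$ is bounded, since the kernel of $B$ is smooth off the diagonal. The second term of $r_g$ is bounded by (4.3).

Near a point of $\Sigma$ we use coordinates $x=(y,\tau)$ with dual variables $(\xi_y,\xi_\tau)$. The variable $y$ is absent if $k=1$. Let

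$$\Psi=\beta_1(y)\beta_2(\tau)\Theta(\tau/\varepsilon),$$

where the cut-off functions $\beta_1,\beta_2$ equal one near the point. On a smaller neighbourhood, $B\Phi-m(x,D)\Psi$ is bounded in $L^2$.

The symbol $m(x,\xi_y,\xi_\tau)-m(x,0,1)|\xi_\tau|$ and all its $x$-derivatives are $O(|\xi_y|)$. We cut it off in $x$ and expand it as a Fourier integral in $x$. Plancherel's theorem then bounds its action on $\Psi$ by $C\|\partial_y\Psi\|_2\le C$ in $L^2$.

It remains to compute $m(x,\nabla\tau)|D_\tau|\Psi$. We have $|D_\tau|=H\partial_\tau$, where $H$ is the Hilbert transform, and

$$H\Theta'(s)=\frac2\pi\Big(s-\operatorname{sgn}(s)\sqrt{(s^2-1)^+}\Big).$$

For small $\varepsilon$, the function $(1-\beta_2)\Theta(\tau/\varepsilon)$ is smooth, does not depend on $\varepsilon$, and has a compactly supported derivative. Hence, near the point,

$$m(x,\nabla\tau)|D_\tau|\Psi=\frac{2m(x,\nabla\tau)}{\pi\omega}\cdot\frac{h-h_g}g+O(1).$$

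The first factor equals one on $\Sigma$, by the choice of $\omega$. It is therefore $1+O(|h|)$, and (4.3) completes the proof. $\square$

*Proof of Theorem 4.1.* On $U$, the integrand of $D_g(\phi)$ is $d(\phi)$, where $d(s)=Fs^--hs+h^+$ for $s\le1$. We have

$$d(s)-d(\Phi)+(h-h_g)(s-\Phi)=Fs^--h_g(s-\Phi)\ge\min\{p,|h_g|\}\,|s-\Phi|.$$

Indeed, $h_g=0$ if $|\tau|\le\varepsilon$. If $\tau>\varepsilon$, then $h_g>0$ and $\Phi=1\ge s$. If $\tau<-\varepsilon$, then $h_g<0$, $\Phi=0$ and $F-|h_g|\ge p$.

On $U\cap\{|\tau|\ge2\varepsilon\}$ we have $\min\{p,|h_g|\}\ge2c\varepsilon$ for some $c>0$. Put

$$\mu_g=\frac c\varepsilon1_{\{|\tau|\ge2\varepsilon\}},\qquad e=v_g-\Phi.$$

Then, on $U$,

$$\frac{d(v_g)-d(\Phi)}g+e\,B\Phi\ge\mu_g|e|-(|r_g|-\mu_g)^+|e|.$$

By Lemma 4.2 and Chebyshev's inequality, $(|r_g|-\mu_g)^+$ vanishes outside a subset of $U$ of measure $O(\varepsilon)$. Its $L^{4/3}(U)$ norm is thus $O(\varepsilon^{1/4})$.

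Take $\theta\in C_c^\infty(U)$ with $0\le\theta\le1$ and $\theta=1$ near $\Sigma\cup\operatorname{supp}\beta$. Since $H^{1/2}_{\rm loc}\subset L^4_{\rm loc}$ for $k\le2$, we obtain

$$Z_g:=\int\theta^2\Big(\frac{d(v_g)-d(\Phi)}g+e\,B\Phi\Big)\ge\int\theta^2\mu_g|e|-C\varepsilon^{1/4}\|e\|.\tag{4.4}$$

i) Let $\theta'$ be a cut-off function equal to one near $\Sigma$ and supported in the interior of $\{\theta=1\}$. For small $g$, the function $(1-\theta')\Phi$ is a fixed element of $W$. Moreover, $\theta'B((1-\theta^2)e)=-\theta'[B,\theta^2]e$. Hence (2.1) gives

$$|b(\Phi,(1-\theta^2)e)|\le C\|e\|.$$

The integrand of $D_g(\Phi)$ vanishes where $\theta\ne1$, and that of $D_g(v_g)$ is nonnegative. Therefore

$$0\ge R_g(v_g)-R_g(\Phi)\ge\frac12\|e\|^2+Z_g-C\|e\|\ge\frac12\|e\|^2-C\|e\|.$$

It follows that

$$\|e\|\le C,\qquad R_g(v_g)=R_g(\Phi)+O(1).\tag{4.5}$$

This proves i).

ii) For $0<s<1$, the function $v_g-s\theta^2e$ is a pointwise convex combination of $v_g$ and $\Phi$, so it is admissible. We compare its energy with that of $v_g$, use the convexity of $d$, and let $s\to0$. This gives $b(e,\theta^2e)+Z_g\le0$.

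By (2.1) and (4.5), $b(e,\theta^2e)\ge\|\theta e\|^2-C\|\theta e\|_2$. Thus (4.4) yields

$$\|\theta e\|^2+\int\theta^2\mu_g|e|\le C\varepsilon^{1/4}+C\|\theta e\|_2.\tag{4.6}$$

The right-hand side is bounded, so $\theta e\to0$ in measure by the definition of $\mu_g$. Being bounded in $L^4$, the function $\theta e$ tends to zero in $L^2$. Using (4.6) again, we find

$$\|\theta e\|\to0,\qquad\int_{\{|\tau|\ge2\varepsilon\}}\theta^2|e|=o(\varepsilon).$$

To treat the band $\{|\tau|<2\varepsilon\}$, we use finitely many charts $(y,\tau)$ and write

$$|e(y,\tau)|\le|e(y,\tau+4\varepsilon)|+|e(y,\tau+4\varepsilon)-e(y,\tau)|.$$

The first term has integral $o(\varepsilon)$ over the band. The second has $L^2$ norm at most $C\varepsilon^{1/2}\|\theta e\|$ there, so its integral is at most $C\varepsilon\|\theta e\|=o(\varepsilon)$. Since $v_g=w_g/g$ on $U$, this proves ii).

iii) We have $D_g(\Phi)\le\int|h|\,|\Phi-\chi|\le Cg$. In the band $\{|\tau|<\varepsilon\}$ we have $|h-h_g|/g\le C/\varepsilon$. Lemma 4.2 and the coarea formula now give

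$$\|\Phi\|^2=\int_{\{\tau>\varepsilon\}}\frac{\omega}{\tau+\sqrt{\tau^2-\varepsilon^2}}+O(1)=\log\frac1\varepsilon\int_\Sigma\frac{\omega^2}{2|\nabla h|}\,d\mathcal H^{k-1}+O(1)=\frac{\mathcal L}{2\pi}\lambda+O(1).$$

The result follows from (4.5) and (3.1). $\square$

## 5. THE MODEL

We now describe the model of [15], with the value $g=0$ included. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outward normal $\boldsymbol\nu$. Its boundary $\Gamma$ is the disjoint union of three measurable sets: a clamped part $\Gamma_1$ of positive measure, a loaded part $\Gamma_2$ and the contact surface $\Gamma_3$.

The elasticity tensor $\mathcal E$ is bounded and measurable, has the usual symmetries, and is uniformly positive definite on symmetric matrices. The loads are $\boldsymbol f_0\in L^2(\Omega)^d$ and $\boldsymbol f_2\in L^2(\Gamma_2)^d$. We denote by $\boldsymbol\varepsilon$ the linearized strain, put $v_\nu=\boldsymbol v\cdot\boldsymbol\nu$, and define

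$$X=\{\boldsymbol v\in H^1(\Omega)^d:\ \boldsymbol v=\boldsymbol0\text{ on }\Gamma_1\},\qquad a(\boldsymbol u,\boldsymbol v)=\int_\Omega\mathcal E\boldsymbol\varepsilon(\boldsymbol u)\cdot\boldsymbol\varepsilon(\boldsymbol v),$$

$$\ell(\boldsymbol v)=\int_\Omega\boldsymbol f_0\cdot\boldsymbol v+\int_{\Gamma_2}\boldsymbol f_2\cdot\boldsymbol v,\qquad J(\boldsymbol v)=\frac12a(\boldsymbol v,\boldsymbol v)+\int_{\Gamma_3}Fv_\nu^+-\ell(\boldsymbol v).$$

**Problem $\mathcal Q_g$** ($g\ge0$). *Find $\boldsymbol u_g$ which minimizes $J$ on $\{\boldsymbol v\in X:\ v_\nu\le g\text{ a.e. on }\Gamma_3\}$.*

By Korn's inequality, this problem has a unique solution. The field $\boldsymbol u_0$ solves the Signorini problem. Its pressure is $p=-\sigma_\nu(\boldsymbol u_0)$, where $\sigma_\nu$ denotes the normal stress. We use two additional hypotheses.

$(H_1)$ $\Gamma_3$ is relatively open in $\Gamma$ and of class $C^\infty$. The data $\mathcal E$ and $\boldsymbol f_0$ are $C^\infty$ in a neighbourhood of $\Gamma_3$ in $\overline\Omega$.

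$(H_2)$ There is $c>0$ such that $u_{0\nu}\le-c$ a.e. on $\Gamma_3$ outside a compact subset of $\Gamma_3$.

Hypothesis $(H_2)$ holds automatically if $\Gamma_3$ is a whole component of $\Gamma$, such as the outer surface of a ring clamped on its inner surface.

For $x\in\Gamma_3$ and a tangent vector $\xi\ne0$, the indentation stiffness of the material is

$$m(x,\xi)=\min\Big\{\int_{-\infty}^0\mathcal E(x)\boldsymbol e\cdot\overline{\boldsymbol e}\,ds:\ \boldsymbol V\in H^1(-\infty,0;\mathbb C^d),\ \boldsymbol V(0)\cdot\boldsymbol\nu=1\Big\},\tag{5.1}$$

where $\boldsymbol e=\operatorname{sym}(i\boldsymbol V\otimes\xi+\boldsymbol V'\otimes\boldsymbol\nu)$. It is positive and homogeneous of degree one in $\xi$. Complex conjugation shows that it is even. For an isotropic material with plane strain modulus $E^*$, it has the familiar value $\frac12E^*|\xi|$.

Finally, for $\phi\in W:=\{v_\nu|_{\Gamma_3}:\boldsymbol v\in X\}$, we denote by $L\phi$ the field which minimizes $a(\boldsymbol v,\boldsymbol v)$ among all $\boldsymbol v\in X$ with $v_\nu=\phi$ on $\Gamma_3$.

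## 6. REGULARITY AND ASYMPTOTIC RESULTS

Our main result for the contact problem is as follows.

**THEOREM 6.1.** *Let $(H_1)$ and $(H_2)$ hold. Let $F=tF_*$, where $F_*\in C^\infty(\Gamma_3)$ is bounded between positive constants. Then:*

i) *The Signorini pressure has compact support in $\Gamma_3$, and $p^2\in W^{1,1}(\Gamma_3)$.*

ii) *For almost every $t>0$, the number*

$$\mathcal L=\int_{\partial^*\{p>F\}}m(x,n)\,d\mathcal H^{d-2}$$

*is finite and, as $g\to0$,*

$$a(\boldsymbol u_g-\boldsymbol u_0,\boldsymbol u_g-\boldsymbol u_0)=\Big(\frac{\mathcal L}{2\pi}+o(1)\Big)g^2\log\frac1g,\tag{6.1}$$

$$J(\boldsymbol u_g)=J(\boldsymbol u_0)-g\int_{\Gamma_3}(p-F)^++\frac{\mathcal L}{4\pi}\,g^2\log\frac1g+o\Big(g^2\log\frac1g\Big).\tag{6.2}$$

*If $\Gamma_3$ is connected and such a $t$ lies strictly between the essential infimum and supremum of $p/F_*$, then $\mathcal L>0$ and $g\mapsto\boldsymbol u_g$ is not Lipschitz at $g=0$.*

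iii) *Suppose that $p$ is continuous, which is always true for $d=2$. Then, for almost every $t>0$, the remainder in (6.2) is $O(g^2)$ and*

$$\boldsymbol u_g=\boldsymbol u_0+gL\Phi_g+O(g)\quad\text{in }X,$$

*with $\Phi_g$ given by (4.2). Locally in $\{p>0\}$, the difference $u_{g\nu}/g-\Phi_g$ is $o(1)$ in $H^{1/2}$ and $o(\sqrt g)$ in $L^1$.*

*Proof.* Take $S=\Gamma_3$, $b(\phi,\psi)=a(L\phi,L\psi)$ and $\langle f,\phi\rangle=\ell(L\phi)$. Assumption $(W)$ follows from Korn's inequality, the trace theorem and the smoothness of $\boldsymbol\nu$ on $\Gamma_3$.

Let $X_0=\{\boldsymbol v\in X:v_\nu=0\text{ on }\Gamma_3\}$. The decomposition $X=X_0\oplus L(W)$ is $a$-orthogonal, so

$$J(\boldsymbol v+L\phi)=J(\boldsymbol v)+I(\phi)\qquad\text{for }\boldsymbol v\in X_0,\ \phi\in W.$$

Hence $\boldsymbol u_g=\boldsymbol u^*+Lw_g$, where $\boldsymbol u^*$ minimizes $J$ on $X_0$. In particular,

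$$a(\boldsymbol u_g-\boldsymbol u_0,\boldsymbol u_g-\boldsymbol u_0)=\|w_g-w\|^2,\qquad J(\boldsymbol u_g)-J(\boldsymbol u_0)=I(w_g)-I(w).$$

Green's formula gives $B\phi=\sigma_\nu(L\phi)$ and $f=-\sigma_\nu(\boldsymbol u^*)$ on $\Gamma_3$. Thus the two definitions of $p$ agree.

The fields $L\phi$ and $\boldsymbol u^*$ solve the equations of elasticity with prescribed normal displacement and zero tangential stress on $\Gamma_3$. This boundary problem satisfies the Lopatinskii condition, because a decaying solution of the frozen homogeneous problem has zero energy and so vanishes. For such problems we use two standard results, see [4] and [9, Section 20.1]:

* Solutions are smooth up to the boundary wherever the data are smooth.
* There is a local Poisson parametrix. Its composition with a differential boundary operator is a classical pseudodifferential operator, whose principal symbol is given by the half-space problem with frozen coefficients.

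The first result gives $(f)$ and the first part of $(B)$. For $\phi$ supported in a fixed compact set, cut off the parametrix near this set. The difference between $L\phi$ and the resulting field solves a coercive problem whose data are smoothing operators applied to $\phi$. By the first result, this difference contributes a smoothing operator to $B$. Hence $B$ is classical of order one. Its principal symbol is the normal stress of the minimizer in (5.1), which equals $m(x,\xi)$ by integration by parts. This proves $(B)$.

Let $\theta_0\in C_c^\infty(\Gamma_3)$ equal one on the compact set in $(H_2)$. If $\phi\in W$ is bounded, then $w\pm s(1-\theta_0)\phi\le0$ for small $s>0$. By (2.2), $\langle p,(1-\theta_0)\phi\rangle=0$. Componentwise truncation in $X$ shows that bounded functions are dense in $W$, so $(C)$ holds.

The three assertions now follow from Theorems 2.1, 3.3 and 4.1. $\square$

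We close with the mechanical meaning of the theorem. The first-order term in (6.2) is the work of the excess pressure $(p-F)^+$ over the thickness of the layer. The next term is the energy of a step of height $g$ along the boundary of $\{p>F\}$. In the situation of iii), the asymptotic profile spreads this step over a band of half-width

$$\Big(\frac{2g\,m(x,n)}{\pi\,|\nabla(p-F)|}\Big)^{1/2}$$

to leading order, which is much larger than the thickness itself. For a homogeneous isotropic body in three dimensions, the coefficient in (6.1) is $E^*/4\pi$ times the perimeter of $\{p>F\}$.

Theorem 6.1 does not cover the exceptional null set of yield limits, nor contact which reaches the edge of $\Gamma_3$. In three dimensions, the continuity of $p$ is a hypothesis of part iii), for which we refer to [14, 3] in the case of the Lamé system. Parts i) and ii) do not require it.
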